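\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Kh}{\mathsf{Kh}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\LF}{\mathsf{L}_F}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\tk}{\mathbin{\triangleright}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSpace}}}
\newcommand{\EXPSPACE}{\ensuremath{\mathsf{ExpSpace}}}

\begin{document}

\title{When Plans Matter for Knowing How:\\
A Classification of the Satisfiability Problem\\ for Boolean Combinations of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
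\titlerunning{When Plans Matter for Knowing How}
\institute{}
\maketitle

\begin{abstract}
The standard `knowing how' modality states that some linear plan solves a task, given by a precondition and a postcondition. Its satisfiability problem is known to be \NP-complete. We consider all modalities stating that some plan meets a fixed Boolean condition on which of several tasks it solves. For every finite set of such modalities, we determine the complexity of satisfiability over labelled transition systems with denumerably many actions. The problem is \NP-complete, \PSPACE-complete, \EXPSPACE-complete or $\Pi^0_1$-complete, and the case can be read off the prime implicants of the Boolean functions involved. In particular, the logic of the single assertion `every plan that solves this task also solves that one' is undecidable. The decidable logics in this family are exactly those with the finite model property.

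\keywords{Knowing How \and Complexity \and Satisfiability \and Undecidability.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Logics of `knowing how' describe what an agent is able to bring about. In the logic proposed by Wang~\cite{Wang15,Wang18}, an agent knows how to achieve $\psi$ given $\varphi$ if she has a plan, i.e., a finite sequence of actions, which never aborts when started in a $\varphi$-state and always ends in a $\psi$-state. We call the pair $\varphi\tk\psi$ a \emph{task}, and say that such a plan \emph{solves} it. Later proposals add constraints on intermediate states~\cite{LiWang17}, replace sequences by strategies~\cite{FHLW17}, or make the agent uncertain about her plans~\cite{AFSV21}.

The complexity of Wang's logic is by now well understood. Demri and Fervari~\cite{DF23} showed that model checking is \PSPACE-complete. Areces, Cassano, Castro, Fervari and Saravia~\cite{ACCFS23} placed satisfiability in $\Sigma_2^P$, and Areces, Barcel\'o, Cassano, Castro, Demri and Fervari~\cite{ABCCDF26} recently proved it \NP-complete. Thus, unless $\NP=\PSPACE$, satisfiability is the easier problem. The explanation offered in~\cite{ACCFS23} is that plans hardly matter for satisfiability: the regular languages which make model checking hard are hidden from it.

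This explanation raises a question. Each task determines a language, namely the set of plans solving it, and Wang's modality only asks whether that language is empty. Reasoning about abilities often calls for more. We may ask whether one plan serves two purposes, whether a property is preserved whatever the agent does, or whether every way of reaching a goal has a certain side effect. How much can a logic say about these languages before plans begin to matter, and what does it cost when they do?

We answer this question for all Boolean combinations of the languages. For a Boolean function $f$, let $\Kh_f(\tau_1,\dots,\tau_k)$ state that there is a plan whose pattern of success and failure on the tasks $\tau_1,\dots,\tau_k$ satisfies $f$. For a fixed finite set $F$ of Boolean functions, let $\LF$ be the logic with these modalities for $f\in F$. The models are those of~\cite{ACCFS23}; in particular, there are denumerably many actions. Our main result, Thm.~\ref{thm:main}, gives the exact complexity of satisfiability for every $\LF$. Four cases occur, and the table shows some instances.

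\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Assertions available & $F$ & Complete for\\
\hline
some plan solves $\tau$ & $\{x\}$ & \NP~\cite{ABCCDF26}\\
some plan solves $\tau$ and $\tau'$ & $\{x\land y\}$ & \NP\\
some plan solves $\tau$; all plans solve $\tau$ & $\{x,\lnot x\}$ & \PSPACE\\
some plan solves $\tau$ and $\tau'$; all plans solve $\tau$ & $\{x\land y,\lnot x\}$ & \EXPSPACE\\
all plans that solve $\tau$ solve $\tau'$ & $\{x\land\lnot y\}$ & $\Pi^0_1$\\
all plans solve $\tau$ or $\tau'$ & $\{\lnot x\land\lnot y\}$ & $\Pi^0_1$\\
\hline
\end{tabular}
\end{center}

In general, $\LF$ is decidable iff every prime implicant of every $f\in F$ either has no negative literal or consists of a single literal. None of these logics can name an action, and all the lower bounds hold without nested modalities. To our knowledge, only the complexity of Wang's own logic had been determined before.

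The form of the result follows Schaefer's dichotomy~\cite{Schaefer78} and its modal relatives~\cite{HSS10}, although here the functions occur under a quantifier over plans and the propositional connectives are unrestricted. From~\cite{ACCFS23} we take the elimination of nested modalities and the use of one fresh action for each positive assertion. We combine these with type elimination~\cite{Pratt79}. The \NP{} bound extends the small model argument of~\cite{ABCCDF26}. The main difficulty lies in the two middle cases. For the \PSPACE{} bound we must decide plan existence in an exponentially large model without storing sets of states. We do so by showing that plans can be repeated and shortened in a controlled way. For \EXPSPACE-hardness we spread the memory of a machine over the agent's uncertainty, as is done for conformant planning~\cite{HJ99,Rintanen04}, but with only two tasks available to describe each action.

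Sec.~\ref{sec:logic} defines the logics. Sec.~\ref{sec:upper} proves the upper bounds. Sec.~\ref{sec:lower} proves the lower bounds and assembles the classification. Sec.~\ref{sec:final} discusses what remains open.

\section{Knowing How Logics}\label{sec:logic}

Fix denumerable sets $\Prop$ of proposition symbols and $\Act$ of actions. A \emph{plan} is a word $\pi\in\Act^*$, and $\varepsilon$ is the empty plan. We record aborted executions with a special symbol $\dagger$.

\begin{definition}
A \emph{labelled transition system}, or \emph{model}, is a tuple $\M=\langle S,R,V\rangle$ with $S\neq\emptyset$, a relation $R_a\subseteq S\times S$ for each $a\in\Act$, and $V:\Prop\to2^S$. For $X\subseteq S\cup\{\dagger\}$, the set $X\cdot a$ consists of all $R_a$-successors of states in $X$, together with $\dagger$ if $\dagger\in X$ or some state in $X$ has no $R_a$-successor. We put $X\cdot\varepsilon=X$ and $X\cdot\pi a=(X\cdot\pi)\cdot a$.
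\end{definition}

A plan $\pi$ is \emph{strongly executable} at $s$, in the sense of~\cite{Wang15}, iff $\dagger\notin\{s\}\cdot\pi$. The map $X\mapsto X\cdot\pi$ distributes over unions and sends non-empty sets to non-empty sets. A model is \emph{finite} if $S$ is finite.

\begin{definition}
Let $F$ be a set of Boolean functions. The formulas and the tasks of $\LF$ are given by
\[
\varphi::=p\mid\lnot\varphi\mid\varphi\lor\varphi\mid\Kh_f(\tau_1,\dots,\tau_k),
\qquad \tau::=\varphi\tk\varphi,
\]
where $p\in\Prop$ and $f\in F$ has arity $k$. In a model $\M$, truth sets $\sem\varphi\subseteq S$ are defined as usual for symbols and Boolean connectives. The set of \emph{witnesses} of a task is
\[
W(\varphi\tk\psi)=\{\pi\in\Act^*\mid\sem\varphi\cdot\pi\subseteq\sem\psi\}.
\]
We put $\sem{\Kh_f(\tau_1,\dots,\tau_k)}=S$ if there is a plan $\pi$ with $f(b_1,\dots,b_k)=1$, where $b_i=1$ iff $\pi\in W(\tau_i)$. Otherwise this truth set is empty. A formula is \emph{satisfiable} if its truth set is non-empty in some model.
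\end{definition}

The symbol $\tk$ binds more weakly than the connectives. If $f$ is a conjunction of variables we drop the subscript. So $\Kh(\tau_1,\dots,\tau_k)$ says that the listed tasks have a common witness, and $\Kh(\varphi\tk\psi)$ is Wang's modality. We write $\Inv(\tau)$ for $\lnot\Kh_{\lnot x}(\tau)$. This formula, an \emph{invariant}, says that every plan is a witness for $\tau$. The universal modality $\A\varphi$ can be defined either as $\Kh(\lnot\varphi\tk\bot)$ or as $\Inv(\lnot\varphi\tk\bot)$, and $\E\varphi$ is $\lnot\A\lnot\varphi$.

\begin{example}
Let $S=\{s,t,u\}$, $R_a=\{(s,t)\}$ and $R_b=\{(s,t),(s,u)\}$, with all other relations empty. Let $V(p)=\{s\}$, $V(q)=\{t,u\}$ and $V(r)=\{t\}$. Then $W(p\tk q)=\{a,b\}$ and $W(p\tk r)=\{a\}$. Hence $\Kh(p\tk q,p\tk r)$ holds because of $a$, and $\Kh_{x\land\lnot y}(p\tk q,p\tk r)$ holds because of $b$. However, $\Kh(p\tk q\land\lnot r)$ fails. The agent can secure $q$ without securing $r$, but she cannot rule $r$ out.
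\end{example}

A \emph{prime implicant} of $f$ is a minimal consistent conjunction of literals that implies $f$. Every function is the disjunction of its prime implicants.

\begin{definition}\label{def:tame}
A function is \emph{tame} if each of its prime implicants either is \emph{positive} (has no negative literal) or is a single negative literal. A set $F$ is \emph{tame} if all its members are. The \emph{width} of a finite tame $F$ is the largest number of literals in a positive prime implicant of a member of $F$, or $0$ if there is none. We say that $F$ \emph{has invariants} if a single negative literal is a prime implicant of some member of $F$.
\end{definition}

A \emph{minor} of $f$ is obtained by substituting constants or variables for the variables of $f$. Every plan is a witness for $\bot\tk\bot$, and no plan is a witness for $\top\tk\bot$. Hence $\Kh_g$ is definable from $\Kh_f$ whenever $g$ is a minor of $f$. On formulas without nested modalities, this translation has linear size.

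\begin{proposition}\label{prop:minors}
\begin{enumerate}
\item[(1)] Every non-empty prime implicant of a tame function is a minor of it.
\item[(2)] A function that is not tame has one of $x\land\lnot y$, $x\oplus y$, $\lnot x\land\lnot y$, $x\leftrightarrow y$ as a minor.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We may assume that $f$ is not constant. Let $D$ be the set of variables $x$ such that $\lnot x$ is a prime implicant. No positive prime implicant contains some $x\in D$, since it would remain an implicant without $x$. To isolate a prime implicant, keep its variables, set the other variables in $D$ to $1$, and set all remaining variables to $0$. This makes every other prime implicant false.

(2) Identify assignments with sets of variables, and let $Z=f^{-1}(0)$. Suppose there are $u\subseteq v\subseteq w$ with $u,w\in Z$ and $v\notin Z$. Substitute $1$ on $u$, $x$ on $v\setminus u$, $y$ on $w\setminus v$, and $0$ elsewhere. The minor $g$ satisfies $g(0,0)=g(1,1)=0$ and $g(1,0)=1$, so it is $x\land\lnot y$ or $x\oplus y$.

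Suppose next that $Z$ has distinct minimal elements $u,v$. Substitute $1$ on $u\cap v$, $x$ on $u\setminus v$, $y$ on $v\setminus u$, and $0$ elsewhere. Now $g(1,0)=g(0,1)=0$ and $g(0,0)=1$, so $g$ is $\lnot x\land\lnot y$ or $x\leftrightarrow y$.

If neither case applies, we show that $f$ is tame. This is clear if $Z=\emptyset$. Otherwise $Z$ has a least element $D$, the function $f'(u)=f(u\cup D)$ is monotone, and $f=f'\lor\bigvee_{x\in D}\lnot x$. A prime implicant containing $\lnot x$ with $x\in D$ is therefore just $\lnot x$. Consider any other prime implicant, and let $u$ be the set of its unnegated variables. The assignment $u\cup D$ satisfies it, so $f'(u)=1$. Hence $\bigwedge u$ already implies $f$, and the prime implicant is positive.\qed
\end{proof}

\section{Upper Bounds for the Satisfiability Problem of $\LF$}\label{sec:upper}

For tame $F$ we proceed in three steps. We first reduce satisfiability to that of conjunctions of unnested literals. We then build a canonical model for such a conjunction. Finally, we determine how much of this model an algorithm needs to see. The bound for arbitrary $F$ comes at the end of the section.

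\subsection{Specifications and Their Canonical Models}

\begin{definition}
A \emph{specification} is a formula
\[
\Phi=\textstyle\bigwedge_{a=1}^m\Kh(T_a)\land\bigwedge_{j=1}^n\Inv(\alpha_j\tk\beta_j)\land\Phi^-,
\]
where the $T_a$ are lists of tasks, $\Phi^-$ is a conjunction of \emph{negative literals} $\lnot\Kh(T)$ and $\lnot\Inv(\tau)$ with $T$ non-empty, and all tasks are propositional. We require $T_1$ to be empty, so that $\Kh(T_1)$ is trivially true.
\end{definition}

\begin{proposition}\label{prop:spec}
Let $F$ be finite and tame, of width $k$. There is a nondeterministic polynomial time procedure which turns a formula $\varphi$ of $\LF$ into a specification, such that: if $\varphi$ is satisfiable then so is some output, and every model of an output satisfies $\varphi$ at some state. All lists in an output have at most $k$ tasks, and $n=0$ if $F$ has no invariants.
\end{proposition}

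\begin{proof}
Modalities with constant $f$ can be replaced by $\top$ or $\bot$. Guess a truth value for each remaining modal subformula. For a subformula or task $\xi$, let $\xi^*$ be the result of replacing its maximal modal subformulas by the guessed values. Take the conjunction of $\lnot\Inv(\varphi^*\tk\bot)$, i.e.\ $\E\varphi^*$, and of $\Kh_f(\tau_1^*,\dots,\tau_l^*)$ or its negation, according to the guess, for each subformula $\Kh_f(\tau_1,\dots,\tau_l)$.

Modal formulas are true everywhere or nowhere, so a model satisfying $\varphi$ satisfies this conjunction for the correct guess. Conversely, in a model of the conjunction, induction on subformulas gives $\sem\xi=\sem{\xi^*}$, and so $\sem\varphi\neq\emptyset$.

Finally, $\Kh_f(\tau_1^*,\dots,\tau_l^*)$ is equivalent to a disjunction with one formula $\Kh(T)$ for each positive prime implicant of $f$, and one formula $\lnot\Inv(\tau_i^*)$ for each prime implicant $\lnot x_i$. If it was guessed true, guess a disjunct. Otherwise, include the negations of all disjuncts.\qed
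\end{proof}

In Wang's logic, positive literals interact through sequential composition, which is computed in~\cite{ACCFS23} by a transitive closure. Invariants add a further interaction.

\begin{example}
The formula $\Inv(p\tk p)\land\Kh(q\tk r)$ entails $\Kh(p\land q\tk p\land r)$. So the outcome of a plan depends on the invariants to which the current state is committed.
\end{example}

The canonical model records these commitments. Fix a specification $\Phi$. Identify $\Act$ with $\{1,2,\dots\}$, and let $T_a$ be empty for $a>m$.

\begin{definition}\label{def:canonical}
A \emph{node} is a pair $(v,C)$, where $v$ is a valuation of the symbols of $\Phi$ and $C\subseteq[1,n]$, such that $v\models\alpha_j$ implies $j\in C$, and $j\in C$ implies $v\models\beta_j$. An action $a$ is \emph{due} at $(v,C)$ if $C\neq\emptyset$ or $v$ satisfies the precondition of some task in $T_a$. We write $(v,C)\to_a(v',C')$ if
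\begin{enumerate}
\item[(1)] $a$ is due at $(v,C)$ and $C\subseteq C'$; and
\item[(2)] for each $\varphi\tk\psi$ in $T_a$, $v\models\varphi$ implies $v'\models\psi$.
\end{enumerate}
A set $N$ of nodes is \emph{viable} if each of its nodes has a $\to_a$-successor in $N$ for every $a$ due at it. If $N\neq\emptyset$, then $\M_N$ is the model with states $N$, the relations $\to_a$ restricted to $N$, and the valuation given by first components. Unions of viable sets are viable, so there is a greatest viable set $N_\Phi$. We write $\M_\Phi$ for its model.
\end{definition}

All actions $a>m$ behave like action $1$ in $\M_N$. Hence it suffices to consider plans over $[1,m]$ in these models.

\begin{proposition}\label{prop:canonical}
\begin{enumerate}
\item[(1)] If $N\neq\emptyset$ is viable, then $\M_N$ satisfies the positive literals of $\Phi$.
\item[(2)] If $\Phi$ is satisfiable, then $N_\Phi\neq\emptyset$ and $\M_\Phi$ satisfies $\Phi$.
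\end{enumerate}
\end{proposition}

\begin{proof}
(1) The action $a$ is a witness for every task in $T_a$. The nodes with $j\in C$ include all $\alpha_j$-nodes, satisfy $\beta_j$, are closed under transitions, and have successors for all actions. So $\Inv(\alpha_j\tk\beta_j)$ holds.

(2) Let $\M$ satisfy $\Phi$. Choose a common witness $\eta(a)$ in $\M$ for the tasks in $T_a$, with $\eta(a)=\varepsilon$ if $T_a$ is empty, and extend $\eta$ to words by concatenation. For a state $s$ of $\M$, let $\hat s=(v_s,C_s)$, where $v_s$ is the valuation at $s$ and
\[
C_s=\{j\mid s\in\sem{\alpha_j}\cdot\pi\text{ for some plan }\pi\}.
\]
This is a node, because $\M$ satisfies the invariants.

Suppose $a$ is due at $\hat s$. Then $\dagger\notin\{s\}\cdot\eta(a)$, either by an invariant or by the choice of $\eta(a)$. Moreover, $\hat s\to_a\hat t$ for every $t$ in the non-empty set $\{s\}\cdot\eta(a)$. Thus the nodes $\hat s$ form a viable set, and they belong to $N_\Phi$. If $a$ is not due at $\hat s$, then $\{\hat s\}\cdot a=\{\dagger\}$. By induction on $w\in\Act^*$ we obtain:
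\[
\text{if }\dagger\notin\{\hat s\}\cdot w,\text{ then every }t\in\{s\}\cdot\eta(w)\text{ is a state and }\hat t\in\{\hat s\}\cdot w.
\]
So whenever $w$ is a witness in $\M_\Phi$ for a task of $\Phi$, the plan $\eta(w)$ is a witness for it in $\M$. Hence the literals $\lnot\Kh(T)$ hold in $\M_\Phi$.

For a literal $\lnot\Inv(\gamma\tk\delta)$, take $s\in\sem\gamma$ and $\pi$ with $\{s\}\cdot\pi\not\subseteq\sem\delta$ in $\M$. If $C_s=\emptyset$, then action $1$ aborts at $\hat s$. Otherwise $\dagger\notin\{s\}\cdot\pi$, so some state $t\in\{s\}\cdot\pi$ falsifies $\delta$. As $C_s\subseteq C_t$, we have $\hat s\to_1\hat t$. In both cases, action $1$ is not a witness for $\gamma\tk\delta$ in $\M_\Phi$.\qed
\end{proof}

\begin{corollary}\label{cor:expspace}
Satisfiability of specifications is in \EXPSPACE, and every satisfiable specification has a finite model.
\end{corollary}

\begin{proof}
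Compute $N_\Phi$ in exponential time by repeatedly deleting nodes that lack a required successor. To test $\Kh(T)$ or $\lnot\Inv(\tau)$ in $\M_\Phi$, guess a plan letter by letter and store one set of nodes for each task. Savitch's theorem makes this test deterministic.\qed
\end{proof}

\begin{proposition}\label{prop:np}
Satisfiability is in \NP{} for specifications in which (a) all lists are empty, or (b) $n=0$ and all lists have at most $k$ tasks, for a fixed $k$.
\end{proposition}

\begin{proof}
We show that a satisfiable $\Phi$ holds in $\M_N$ for a viable $N$ of polynomial size, and that the negative literals can be checked in such a model in polynomial time.

(a) Every set of nodes is viable, since an action that is due has a loop. By the last paragraph of the proof of Prop.~\ref{prop:canonical}, each negative literal is made true by at most two nodes. Keep these nodes, or any one node if there is no negative literal. Checking $\lnot\Inv(\tau)$ is a graph reachability problem.

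(b) Here nodes are just valuations. For $a\le m$ and $c\subseteq T_a$, let $\mathrm{pre}(a,c)$ say that the tasks of $T_a$ with a true precondition are exactly those in $c$. Let $\mathrm{post}(a,c)$ be the conjunction of the postconditions in $c$. If $N$ is viable and $X\subseteq N$, then in $\M_N$ we have:
\begin{itemize}
\item[($*$)] $X\cdot a$ is the union of the sets $\sem{\mathrm{post}(a,c)}$ such that $c\neq\emptyset$ and $X$ meets $\sem{\mathrm{pre}(a,c)}$, together with $\dagger$ if $X$ meets $\sem{\mathrm{pre}(a,\emptyset)}$.
\end{itemize}
Let $B$ consist of all formulas $\mathrm{pre}(a,c)$ and $\mathrm{post}(a,c)$, and of $\gamma$ and $\lnot\delta$ for each task $\gamma\tk\delta$ in $\Phi^-$. It has polynomial size, as $k$ is fixed. For all $\xi,\xi'\in B$, put into $N$ one node of $N_\Phi$ satisfying $\xi\land\xi'$, if there is one. Then $N$ is non-empty. It is viable, because every $\mathrm{post}(a,c)$ realized in $N_\Phi$ is realized in $N$.

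By ($*$) and induction on $w$, the states in $\sem\gamma\cdot w$ are described in $\M_N$ and in $\M_\Phi$ by the same disjunction of members of $B$, and $\dagger$ is present in both or in neither. So the tasks in $\Phi^-$ have the same witnesses in the two models, and $\M_N$ satisfies $\Phi$.

Also by ($*$), in any viable $N$ the set $\sem\gamma\cdot w$ takes at most $1+2m\cdot2^{2^k}$ values as $w$ varies. A tuple of at most $k$ such sets takes polynomially many values. A graph search over these tuples checks each negative literal.\qed
\end{proof}

\subsection{Single Tasks and Invariants}

We now assume that all lists have at most one task, and aim for a \PSPACE{} bound. Let $\varphi_a\tk\psi_a$ be the task in $T_a$. For an empty list we use $\bot\tk\bot$, which defines the same transitions. The model $\M_\Phi$ is too large to be stored, but its states can be recognized.

\begin{lemma}\label{lem:membership}
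Membership in $N_\Phi$ is decidable in polynomial space.
\end{lemma}

\begin{proof}
Let $\mathrm{Pre}(v)=\{a\le m\mid v\models\varphi_a\}$. Let $G(C)$ be the set of $a\le m$ such that $N_\Phi$ has a node $(v',C')$ with $C\subseteq C'$ and $v'\models\psi_a$. An action outside $\mathrm{Pre}(v)$ that is due at $(v,C)$ has a loop there. Hence a node $(v,C)$ is in $N_\Phi$ iff $\mathrm{Pre}(v)\subseteq G(C)$. It follows that $G=G(C)$ satisfies
\[
G\subseteq\bigcup_{j\notin C}G(C\cup\{j\})\;\cup\;\{a\mid\text{some node }(v,C)\text{ has }v\models\psi_a\text{ and }\mathrm{Pre}(v)\subseteq G\}.
\]
Conversely, if $G$ satisfies this inclusion, then $N_\Phi$ stays viable when all nodes $(v,C)$ with $\mathrm{Pre}(v)\subseteq G$ are added. These nodes are then in $N_\Phi$, and $G\subseteq G(C)$. So $G(C)$ is the greatest solution. It can be computed from the sets $G(C\cup\{j\})$ by a decreasing iteration starting at $[1,m]$. The recursion has depth at most $n+1$.\qed
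\end{proof}

The literals $\lnot\Inv(\tau)$ are reachability questions in $\M_\Phi$, so they can be checked in polynomial space. It remains to decide whether a task $\gamma\tk\delta$ has a witness in $\M_\Phi$. Let $\Gamma$, $\Delta$, $P_a$ and $Q_a$ be the truth sets in $\M_\Phi$ of $\gamma$, $\delta$, $\varphi_a$ and $\psi_a$.

We preorder $N_\Phi\cup\{\dagger\}$ as follows: $(v,C)\le(v',C')$ iff $C\subseteq C'$, and the only pairs involving $\dagger$ are $(v,\emptyset)\le\dagger$ and $\dagger\le\dagger$. The equivalence classes of $\le$ are called \emph{levels}. A chain meets at most $h=n+2$ levels. We write $\up X$ for the upward closure of $X$, and call $X$ an \emph{upset} if $X=\up X$. Define
\[
X*a=(\up X\cap Q_a)\cup\up(X\setminus P_a),
\]
and extend $*$ to words. For $X\subseteq N_\Phi$, each of $X*a$ and $X\cdot a$ contains $\dagger$ iff $X\setminus P_a$ contains a node $(v,\emptyset)$. If there is no such node, the two sets are equal by Def.~\ref{def:canonical}. Both operations keep $\dagger$ once it has appeared. Therefore
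\[
w\in W(\gamma\tk\delta)\quad\text{iff}\quad\Gamma*w\subseteq\Delta.
\]
The map $X\mapsto X*w$ distributes over unions, and $X*w\subseteq\up X$. In particular, the upward closure can only shrink along a plan.

We call $X$ \emph{$a$-normal} if $X=(\up X\cap Q_a)\cup L$ for an upset $L$. Any set $X=(U\cap Q_a)\cup L$ with upsets $L\subseteq U$ is $a$-normal, since $U\cap Q_a\subseteq\up X\subseteq U$. Hence every set $X*a$ is $a$-normal, and so is the intersection of an $a$-normal set with an upset.

For an upset $L$, let $L/b=\up(L\setminus P_b)$, and extend this to words from left to right. The operation distributes over unions and satisfies $L/b\subseteq L$. Consequently,
\begin{equation}\label{eq:subword}
L/w\subseteq L/w'\quad\text{whenever $w'$ is a subsequence of $w$.}
\end{equation}

Let $X=(\up X\cap Q_{b_0})\cup L$ be $b_0$-normal, let $y=b_1\dots b_r$, and put $U_t=\up(X*b_1\dots b_t)$. By induction, $X*b_1\dots b_t=(U_t\cap Q_{b_t})\cup L_t$, where
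\[
L_0=L,\qquad L_t=I_t\cup(L_{t-1}/b_t),\qquad I_t=\up\bigl((U_{t-1}\cap Q_{b_{t-1}})\setminus P_{b_t}\bigr).
\]
Unfolding the recursion gives
\begin{equation}\label{eq:unfold}
X*y=(U_r\cap Q_{b_r})\;\cup\;(L/y)\;\cup\;\bigcup_{t=1}^r\,(I_t/b_{t+1}\dots b_r).
\end{equation}
The set $I_t$ depends only on $U_{t-1}$, in a monotone way, and on the pair $(b_{t-1},b_t)$. We call this pair the \emph{edge} at position $t$. For a word $w$, let $\ed(w)$ be the set of its pairs of consecutive letters, seen as a directed graph on actions. There are at most $m^2$ edges.

The first consequence of~\eqref{eq:unfold} is that edges which have already been used can be used again at no cost.

\begin{lemma}[Replay]\label{lem:replay}
Let $x$ be a word ending in $a$, and let $\ed(ay)\subseteq\ed(x)$. There is a word $x'$ ending in $a$ with $\ed(x')=\ed(x)$ and
\[
\Gamma*x'\subseteq(\Gamma*x)\cap\up(\Gamma*xy).
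\]
\end{lemma}

\begin{proof}
If $y=\varepsilon$, take $x'=x$. Otherwise write $x=x_0c$, where $x_0$ is the shortest non-empty prefix whose last letter $a'$ is reachable from $a$ in $\ed(x)$, in zero or more steps. Every edge of $x$ whose source is reachable from $a$ then belongs to $\ed(a'c)$.

The last letter of $y$ occurs in $x$, so it reaches $a$, and hence $a'$. Thus $y$ is a prefix of a word $u$ which ends in $a'$ and satisfies $\ed(au)\subseteq\ed(a'c)$. In particular, $c\ne\varepsilon$. Put $x'=x_0cuc$. This word ends in $a$ and has the same edges as $x$. It extends $xy$, so $\Gamma*x'\subseteq\up(\Gamma*xy)$.

It remains to show $X*cuc\subseteq X*c$ for the $a'$-normal set $X=\Gamma*x_0$. We compare the two expansions~\eqref{eq:unfold}. For the first terms, the last letters agree and the upward closure shrinks. For the second terms, use~\eqref{eq:subword}. Now let $t$ be a position of $cuc$. If $t$ lies in either copy of $c$, let $t'$ be the corresponding position of $c$. If $t$ lies in $u$, let $t'$ be any position of $c$ with the same edge. In all cases the edges agree and $t'\le t$, so $I_t\subseteq I_{t'}$. Also, the part of $c$ after $t'$ is a subsequence of the part of $cuc$ after $t$. By~\eqref{eq:subword}, the term for $t$ is contained in the term for $t'$.\qed
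\end{proof}

The second consequence is that a plan which does not shrink the upward closure can be replaced by a short one. The proof orders edges by their last occurrence, as in the latest appearance records of~\cite{GH82}. Let $\ell=m^2(2m^2h+m)$.

\begin{lemma}[Shortcut]\label{lem:shortcut}
Let $X$ be $a$-normal and $\up(X*y)=\up X$. There is a word $y'$ with $|y'|\le\ell$ such that $ay'$ and $ay$ have the same last letter and the same edges, and $X*y'\subseteq X*y$.
\end{lemma}

\begin{proof}
List the edges of $ay$ as $e_1,\dots,e_\nu$, in the order of their last occurrences. Write $y=y_1f_1\dots y_\nu f_\nu$, where the letter $f_i$ completes the last occurrence of $e_i$. Put $f_0=a$ and $H_i=\{e_i,\dots,e_\nu\}$. All positions after $f_{i-1}$ carry edges in $H_i$.

If $y_i=\varepsilon$, let $y'_i=\varepsilon$. Otherwise, the first edge of $f_{i-1}y_i$ occurs again at a position after $y_i$. So $f_{i-1}$ and all letters of $y_i$ lie on a non-empty closed walk in $H_i$. Each of these letters then lies on such a walk through $f_{i-1}$ of length at most $2m$. Concatenating these walks gives a word $d_i$ of length at most $2m^2$ which ends in $f_{i-1}$, contains every letter of $y_i$, and satisfies $\ed(f_{i-1}d_i)\subseteq H_i$. Let $y'_i$ be $d_i^{\,h}$ followed by a shortest path in $H_i$ from $f_{i-1}$ to the last letter of $y_i$. The word $y'=y'_1f_1\dots y'_\nu f_\nu$ has the required length, last letter and edges.

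We claim that
\begin{equation}\label{eq:erode}
K/y'_i\subseteq K/y_i\quad\text{for every upset }K.
\end{equation}
Assume $y_i\neq\varepsilon$. For $r\geq1$, an element $q$ is in $K/b_1\dots b_r$ iff there is a chain $p_1\le\dots\le p_r\le q$ in $K$ with $p_t\notin P_{b_t}$ for all $t$. Let $q\in K/y'_i\subseteq K/d_i^{\,h}$, and take such a chain for $d_i^{\,h}$. It changes level at most $h-1$ times, so it stays in a single level throughout some copy of $d_i$. That level is contained in $K$, lies below or contains $q$, and has an element outside $P_b$ for each letter $b$ of $y_i$. These elements provide a chain for $y_i$, which proves~\eqref{eq:erode}.

Now compare the expansions~\eqref{eq:unfold} of $X*y'$ and $X*y$. For $y$, every $U_t$ equals $\up X$. For $y'$, every $U_t$ is contained in $\up X$. This settles the first terms, and~\eqref{eq:erode} settles the second terms. A position of $y'$ within $y'_if_i$ carries an edge $e_j$ with $j\ge i$, and the part of $y'$ after it ends with $y'_{j+1}f_{j+1}\dots y'_\nu f_\nu$. By~\eqref{eq:subword} and~\eqref{eq:erode}, its term is contained in the term for the position of $f_j$ in $y$.\qed
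\end{proof}

We next collect in one operator all that can be gained by replaying. For an action $a$ and a set $H$ of edges, let
\[
\sigma_{a,H}(X)=X\cap\bigcap\{\up(X*y)\mid|y|\le\ell+1\text{ and }\ed(ay)\subseteq H\}.
\]

\begin{lemma}\label{lem:stable}
Let $X$ be $a$-normal and let $Y=\sigma_{a,H}^{\,h}(X)$ be the $h$-th iterate. Then $Y$ is $a$-normal, and $\up(Y*y)=\up Y$ for every $y$ with $\ed(ay)\subseteq H$.
\end{lemma}

\begin{proof}
The operator $\sigma=\sigma_{a,H}$ intersects its argument with an upset, so it preserves normality. On each level it either keeps the part of its argument in that level or removes all of it. The decision depends only on the part of the argument in that level and below.

Let the rank of a level be the largest number of levels in a chain ending in it. We show by induction that a level of rank $i$ does not change after the $i$-th application of $\sigma$. The levels below it are fixed after application $i-1$. If application $i$ empties the level, it stays empty. Otherwise application $i$ leaves it unchanged, and all later decisions about it are taken on the same data. Since ranks are at most $h$, we get $\sigma(Y)=Y$.

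Suppose the last claim fails, and let $y=y_0b$ be a shortest counterexample. Lemma~\ref{lem:shortcut} applies to $y_0$ and gives a word $y_0'$. Then $|y_0'b|\le\ell+1$ and $\ed(ay_0'b)\subseteq H$. From $\sigma(Y)=Y$ we get $Y\subseteq\up(Y*y_0'b)\subseteq\up(Y*y)$. Thus $\up(Y*y)=\up Y$, a contradiction.\qed
\end{proof}

\begin{algorithm}[t]
\caption{\textsc{Witness}}\label{alg:witness}
\begin{algorithmic}[1]
\If{$\Gamma\subseteq\Delta$} accept\EndIf
\State guess $a\in[1,m]$; \ $X\gets\Gamma*a$; \ $H\gets\emptyset$
\For{$m^2+1$ rounds}
  \State $X\gets\sigma_{a,H}^{\,h}(X)$\label{line:sigma}
  \State guess a word $z$ over $[1,m]$ with $|z|\le\ell+1$
  \State $X\gets X*z$; \ $H\gets H\cup\ed(az)$; \ $a\gets$ the last letter of $az$\label{line:step}
\EndFor
\State accept iff $X\subseteq\Delta$
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:witness} alternates between exhausting the edges used so far and guessing a short continuation.

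\begin{proposition}\label{prop:pspace}
Satisfiability is in \PSPACE{} for specifications whose lists have at most one task.
\end{proposition}

\begin{proof}
By Prop.~\ref{prop:canonical} and Lemma~\ref{lem:membership}, it suffices to show that Alg.~\ref{alg:witness} has an accepting run iff $\Gamma*w\subseteq\Delta$ for some $w$, and that it can be run in polynomial space. The first line deals with $w=\varepsilon$.

($\Rightarrow$) The loop maintains the following property: some word $x$ ending in $a$ has $\ed(x)=H$ and $\Gamma*x\subseteq X$. For line~\ref{line:step}, replace $x$ by $xz$. For one application of $\sigma_{a,H}$, apply Lemma~\ref{lem:replay} successively to the finitely many words $y$ in its definition. Each step replaces $\Gamma*x$ by a subset of itself that is also contained in $\up(X*y)$. So an accepting run yields a witness.

($\Leftarrow$) Guess the first letter of a non-empty witness, and let $w$ be the rest. We keep $X$ $a$-normal and maintain a remainder $w$ with $X*w\subseteq\Delta$. Line~\ref{line:sigma} preserves both properties. After it, let $y$ be the longest prefix of $w$ with $\ed(ay)\subseteq H$. By Lemma~\ref{lem:stable}, $\up(X*y)=\up X$, so Lemma~\ref{lem:shortcut} gives a word $y'$. If $w=y$, guess $z=y'$; the remainder is then empty from now on. If $w=ybw'$, guess $z=y'b$ and continue with $w'$. In this second case $H$ gains an edge, which can happen at most $m^2$ times. So the final remainder is empty, and the run accepts.

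As for space, we store the guesses but never the sets $X$. These form a sequence of polynomial length, in which each set arises from the previous one by an operation $*\,b$ or $\sigma_{a,H}$. Membership in a set can be decided in polynomial space using membership queries to its predecessor. For $\sigma_{a,H}$, one enumerates the words $y$ and the sequences of at most $\ell+2$ elements that could be executions of them. A recursion of polynomial depth therefore decides membership in the last set, and the test $X\subseteq\Delta$ enumerates all elements. Finally, the guesses have polynomial total length, so they can be enumerated as well.\qed
\end{proof}

\subsection{Arbitrary Functions}

Without tameness, an upper bound still follows from a translation into first-order logic.

\begin{proposition}\label{prop:pi}
For every finite $F$, satisfiability for $\LF$ is in $\Pi^0_1$.
\end{proposition}

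\begin{proof}
Use first-order logic with a sort of states and a sort of plans, unary predicates for the proposition symbols, and predicates $R(s,\pi,t)$ and $\mathit{SE}(s,\pi)$. The axioms say that plans form a monoid, and that for all values of the free variables
\begin{gather*}
R(s,1,t)\leftrightarrow s=t,\qquad R(s,\pi\pi',t)\leftrightarrow\exists u\,(R(s,\pi,u)\land R(u,\pi',t)),\\
\mathit{SE}(s,1),\qquad\mathit{SE}(s,\pi)\to\exists t\,R(s,\pi,t),\\
\mathit{SE}(s,\pi\pi')\leftrightarrow\bigl(\mathit{SE}(s,\pi)\land\forall t\,(R(s,\pi,t)\to\mathit{SE}(t,\pi'))\bigr).
\end{gather*}
Reading $\mathit{SE}$ as strong executability, the semantics of $\LF$ translates directly into this language. Every model gives a structure satisfying the axioms.

Conversely, take a structure satisfying the axioms and the translation of a formula. By L\"owenheim--Skolem we may assume it is countable. Map $\Act$ onto its monoid, and write $\bar w$ for the value of a word $w$. Let $R_a$ consist of the pairs $(s,t)$ with $\mathit{SE}(s,\bar a)$ and $R(s,\bar a,t)$. By induction, $w$ is strongly executable at $s$ iff $\mathit{SE}(s,\bar w)$, and in that case $\{s\}\cdot w=\{t\mid R(s,\bar w,t)\}$. Every element of the monoid is some $\bar w$, so this model satisfies the formula. We have reduced the problem to first-order satisfiability, which is in $\Pi^0_1$.\qed
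\end{proof}

\section{Lower Bounds for the Satisfiability Problem of $\LF$}\label{sec:lower}

We now match the bounds of Sec.~\ref{sec:upper}. No formula constructed in this section has nested modalities.

\subsection{Single Tasks and Invariants}

Invariants can freeze the value of a symbol. This suffices for a tree construction in the style of Ladner~\cite{Ladner77}.

\begin{proposition}\label{prop:pspacehard}
Satisfiability for $\mathsf L_{\{x,\lnot x\}}$ is \PSPACE-hard.
\end{proposition}

\begin{proof}
Given a quantified Boolean formula $\mathsf Q_1x_1\dots\mathsf Q_nx_n\,\theta$, take new symbols $d_0,\dots,d_n$. Form the conjunction of $\E d_0$, $\A(d_n\to\theta)$ and, for each $i\in[1,n]$:
\begin{itemize}
\item $\Inv(d_i\land x_i\tk x_i)$ and $\Inv(d_i\land\lnot x_i\tk\lnot x_i)$;
\item $\Kh(d_{i-1}\tk d_i)$, if $\mathsf Q_i=\exists$;
\item $\Kh(d_{i-1}\tk d_i\land x_i)$ and $\Kh(d_{i-1}\tk d_i\land\lnot x_i)$, if $\mathsf Q_i=\forall$.
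\end{itemize}

In a model of this conjunction, call a state \emph{$i$-good} if it satisfies $d_i$ and all states reachable from it agree with it on $x_1,\dots,x_i$. There is a $0$-good state, and every $d_i$-state reachable from an $(i-1)$-good state is $i$-good. By downward induction on $i$, the values of $x_1,\dots,x_i$ at an $i$-good state make $\mathsf Q_{i+1}x_{i+1}\dots\mathsf Q_nx_n\,\theta$ true. So the quantified formula is true.

Conversely, suppose it is true, and take the tree of a winning strategy. Let $d_i$ hold exactly at depth $i$, and let each vertex carry the values chosen on the way to it. Actions $1$ and $2$ lead to the two children at a universal vertex, and to the only child at an existential one. In all other cases an action loops. This model satisfies the conjunction.\qed
\end{proof}

\subsection{Pairs of Tasks and Invariants}

A plan that solves two tasks can treat a state in three ways, depending on whether the first precondition holds, the second, or both. We show that three ways are enough to address an exponentially large memory.

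\begin{definition}
A \emph{token system} has a finite directed control graph, in which parallel edges are allowed, with an initial state $q_0$ and a final state $q_f$. It has \emph{cells} $j\in\{0,1\}^n$. Each edge $e$ comes with a function
\[
g_e:\{0,1\}^n\times\{\mathsf s,\mathsf d,\mathsf t\}\to\{\mathsf s,\mathsf d,\mathsf t,\err\},
\]
presented by propositional formulas in the bits of $j$. A \emph{configuration} consists of a control state and, for each cell $j$, a set $Z_j\subseteq\{\mathsf s,\mathsf d,\mathsf t\}$ containing $\mathsf s$. Initially the control state is $q_0$ and every $Z_j$ is $\{\mathsf s\}$. An edge $e$ from $q$ to $q'$ is \emph{enabled} if the control state is $q$ and $\err\notin g_e(j,Z_j)$ for all $j$. Taking it changes the control state to $q'$, and each $Z_j$ to $\{\mathsf s\}\cup g_e(j,Z_j)$.
\end{definition}

The token $\mathsf s$ is a permanent source of new tokens, $\mathsf d$ stores data, and $\mathsf t$ is temporary.

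\begin{lemma}\label{lem:tokens}
It is \EXPSPACE-hard to decide whether a token system can reach its final control state.
\end{lemma}

\begin{proof}
Consider programs with a finite control graph, Boolean registers $r_1,\dots,r_k$ and an array $M$ of $2^k$ bits, all initially $0$. The instructions on the edges are the tests $r_i=b$ and $M[r]=b$, and the assignments $r_i:=b$ and $M[r]:=b$. Here $b\in\{0,1\}$, and $r$ is the address $r_1\dots r_k$. A program of polynomial size can simulate a Turing machine with a binary tape of length $2^k$: it writes the input into $M$, and keeps the head position in $r$. So control state reachability for these programs is \EXPSPACE-hard. We simulate them by token systems.

Each register or array entry $u$ gets two cells, $(u,0)$ and $(u,1)$. We code a cell by a type bit, the $k$-bit index of $u$, and its second component. The value $b$ of $u$ is represented by $\{\mathsf s\}$ in $(u,b)$ and $\{\mathsf s,\mathsf d\}$ in $(u,1-b)$. In describing $g_e$, we mention only the tokens that it changes.

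An initial edge maps $\mathsf s\mapsto\mathsf d$ in all cells $(u,1)$. The test $r_i=b$ is an edge with $\mathsf d\mapsto\err$ in $(r_i,b)$. The assignment $r_i:=b$ is an edge with $\mathsf d\mapsto\mathsf s$ in $(r_i,b)$ and $\mathsf s\mapsto\mathsf d$ in $(r_i,1-b)$.

An array instruction consists of a first edge, a \emph{scan}, and a last edge. The scan has $k$ stages. Stage $i$ has two parallel edges, one for each $c\in\{0,1\}$. The edge for $c$ tests $r_i=c$, so exactly one of the two is enabled. It also applies the scan map to the array cells whose address has $i$-th bit $1-c$. Thus the scan map is applied at least once at each address other than $r$, and never at $r$. The maps are as follows, where $x$ ranges over all addresses.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c@{\quad}c}
\hline
Instruction & Cells & First edge & Scan & Last edge\\
\hline
$M[r]=b$ & $(M[x],b)$ & $\mathsf d\mapsto\mathsf t$ & $\mathsf t\mapsto\mathsf d$ & $\mathsf t\mapsto\err$\\
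$M[r]:=b$ & $(M[x],b)$ & $\mathsf d\mapsto\mathsf t$ & $\mathsf t\mapsto\mathsf d$ & $\mathsf t\mapsto\mathsf s$\\
 & $(M[x],1-b)$ & $\mathsf s\mapsto\mathsf t$ & $\mathsf t\mapsto\mathsf s$ & $\mathsf t\mapsto\mathsf d$\\
\hline
\end{tabular}
\end{center}
At an address $x\neq r$, the scan restores the old contents and the last edge has no effect. At $r$, the first row blocks exactly when $(M[r],b)$ contained $\mathsf d$, i.e., when the test is false. The second row removes $\mathsf d$ from $(M[r],b)$, and the third puts $\mathsf d$ into $(M[r],1-b)$. So each instruction is simulated exactly. The token system can be built in polynomial time.\qed
\end{proof}

\begin{proposition}\label{prop:expspacehard}
Satisfiability for $\mathsf L_{\{x\land y,\lnot x\}}$ is \EXPSPACE-hard.
\end{proposition}

\begin{proof}
Take a token system, padded so that its number of control states is a power of two. We use symbols $x_1,\dots,x_n$ for a cell, and further symbols to code in binary a control state and a value $z\in\{\mathsf s,\mathsf d,\mathsf t,\err\}$. Valuations are thus triples $(j,q,z)$. For an edge $e$ from $q$ to $q'$ and $\kappa\in\{\mathsf d,\mathsf t\}$, let $\tau_{e,\kappa}$ be the task
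\[
\bigl(\text{control }q,\ z\neq\err,\ g_e(j,z)\in\{\mathsf s,\kappa\}\bigr)\ \tk\ \bigl(\text{control }q',\ z\in\{\mathsf s,\kappa\}\bigr).
\]
Let $\gamma$ say `control $q_0$ and $z=\mathsf s$', and let $\delta$ say `control $q_f$ and $z\neq\err$'. Put
\[
\Xi=\bigwedge_i\bigl(\Inv(x_i\tk x_i)\land\Inv(\lnot x_i\tk\lnot x_i)\bigr)\land\bigwedge_e\Kh(\tau_{e,\mathsf d},\tau_{e,\mathsf t})\land\lnot\Kh(\gamma\tk\delta).
\]
We show that $\Xi$ is satisfiable iff $q_f$ is unreachable. This suffices, as \EXPSPACE{} is closed under complement. For a configuration $K$ with control state $q$, let $[K]=\{(j,q,z)\mid z\in Z_j\}$. The formula $\gamma$ describes $[K_0]$, where $K_0$ is the initial configuration.

($\Rightarrow$) In a model of $\Xi$, let $\pi_e$ be a common witness for $\tau_{e,\mathsf d}$ and $\tau_{e,\mathsf t}$. Suppose $e$ leads from $K$ to $K'$, and consider a state with valuation $(j,q,z)\in[K]$. If $g_e(j,z)$ is $\mathsf d$ or $\mathsf t$, the state satisfies the corresponding precondition. If it is $\mathsf s$, the state satisfies both. So $\pi_e$ is strongly executable there, and each outcome has control $q'$ and a token in $\{\mathsf s,g_e(j,z)\}$. By the invariants, its cell is still $j$. Hence its valuation lies in $[K']$. A run $e_1\dots e_r$ reaching $q_f$ would therefore give a witness $\pi_{e_1}\dots\pi_{e_r}$ for $\gamma\tk\delta$, contradicting $\Xi$.

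($\Leftarrow$) Take all triples as states, and use the edges as actions. The action $e$ relates a triple to every triple with the same cell that satisfies the postconditions of those $\tau_{e,\kappa}$ whose preconditions hold at the first triple. Every other action is the identity. All actions are serial and preserve the cell, and the positive literals of $\Xi$ hold.

If $e$ leads from $K$ to $K'$, then $[K]\cdot e=[K']$. If $e$ is not enabled at $K$, some triple in $[K]$ satisfies neither precondition, and so $[K]\cdot e$ contains a triple with $z=\err$. Such a triple has a loop for every action. Thus each set $\sem\gamma\cdot\pi$ either contains an $\err$-triple or equals $[K]$ for a reachable $K$. If $q_f$ is unreachable, none of these sets is contained in $\sem\delta$.\qed
\end{proof}

The same construction shows that the bound on lists in Prop.~\ref{prop:np}(b) is needed.

\begin{corollary}\label{cor:lists}
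Satisfiability is \EXPSPACE-complete for the logic whose modalities are $\Kh(\tau_1,\dots,\tau_k)$ for all $k\ge1$.
\end{corollary}

\begin{proof}
Remove the invariants from $\Xi$, and add their $2n$ tasks to the list of each edge. The proof of Prop.~\ref{prop:expspacehard} uses the invariants only to show that the plans $\pi_e$ preserve the cell, so it still applies. For the upper bound, the procedure of Prop.~\ref{prop:spec} works unchanged for conjunctions of any arity, and Cor.~\ref{cor:expspace} does not restrict the lists.\qed
\end{proof}

\subsection{Functions That Are Not Tame}

Once sets of witnesses can be compared, sequential composition of plans can simulate the rules of a context-free grammar. We use two classical facts about pairs of context-free grammars, which we may take to be in Chomsky normal form and not to generate the empty word. Deciding whether their languages are disjoint is $\Pi^0_1$-hard, by the reduction from Post's correspondence problem in~\cite{BPS61}. It is also undecidable whether they are \emph{regularly separable}, i.e., whether some regular language contains the first and is disjoint from the second~\cite{SW76,Hunt82}.

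\begin{proposition}\label{prop:undecidable}
If $F$ is finite and not tame, then satisfiability for $\LF$ is $\Pi^0_1$-hard, and satisfiability over finite models is undecidable.
\end{proposition}

\begin{proof}
By Prop.~\ref{prop:minors}, we can use $\Kh_g$ for one of four functions $g$. Fix a symbol $p$, and define two abbreviations. If $g$ is $x\land\lnot y$ or $x\oplus y$, then $g(x,0)=x$, so $\Kh$ is available. We put
\[
\mathsf{Sub}(\xi,\tau)=\lnot\Kh_g(p\tk\xi,\tau),\qquad\mathsf{Can}(\xi)=\Kh(p\tk\xi).
\]
If $g$ is $\lnot x\land\lnot y$ or $x\leftrightarrow y$, then $g(x,0)=\lnot x$, so $\Inv$ is available. In this case $\lnot\Kh_g(\tau,\tau')$ implies that every plan is a witness for $\tau$ or for $\tau'$. We put
\begin{align*}
\mathsf{Sub}(\xi,\tau)&=\lnot\Kh_g(p\tk\lnot\xi,\tau),\\
\mathsf{Can}(\xi)&=\lnot\Kh_g(p\tk\lnot\xi,p\tk\xi)\land\lnot\Inv(p\tk\lnot\xi).
\end{align*}
In both cases $\A$ and $\E$ are available, and the following hold.
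\begin{enumerate}
\item[(a)] Suppose $\sem p\neq\emptyset$. Then $W(p\tk\xi)$ and $W(p\tk\lnot\xi)$ are disjoint. Hence $\mathsf{Sub}(\xi,\tau)$ implies $W(p\tk\xi)\subseteq W(\tau)$. Also, $\mathsf{Can}(\xi)$ implies $W(p\tk\xi)\neq\emptyset$.
\item[(b)] Suppose $\sem p$ is a singleton and all actions are total functions. Then $W(p\tk\xi)$ and $W(p\tk\lnot\xi)$ are complementary. Hence $W(p\tk\xi)=W(\tau)$ implies $\mathsf{Sub}(\xi,\tau)$, and $W(p\tk\xi)\neq\emptyset$ implies $\mathsf{Can}(\xi)$.
\end{enumerate}

Take two grammars over $\Sigma\subseteq\Act$, with disjoint sets of nonterminals and start symbols $S_1,S_2$. Let $L(X)$ be the language generated by a terminal or nonterminal $X$. We use a symbol $q_X$ for each such $X$, and a symbol $z_\rho$ for each rule $\rho$ of the form $X\to YZ$. Let $\Theta$ be
\begin{align*}
&\E p\land\A\lnot(q_{S_1}\land q_{S_2})\land\bigwedge_{a\in\Sigma}\mathsf{Can}(q_a)\land\bigwedge_{X\to a}\A(q_a\to q_X)\\
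&\qquad\land\bigwedge_{\rho=(X\to YZ)}\mathsf{Sub}(q_Z\lor z_\rho,\;q_Y\tk q_X).
\end{align*}

Suppose $\M$ satisfies $\Theta$. By (a), choose $\eta(a)\in W(p\tk q_a)$ for each $a\in\Sigma$, and extend $\eta$ to $\Sigma^*$ by concatenation. We show by induction on derivations that $w\in L(X)$ implies $\eta(w)\in W(p\tk q_X)$. Rules $X\to a$ are immediate. Consider a rule $\rho=(X\to YZ)$, with $w_1\in L(Y)$ and $w_2\in L(Z)$. Then $\sem p\cdot\eta(w_1)\subseteq\sem{q_Y}$, and by (a),
\[
\eta(w_2)\in W(p\tk q_Z)\subseteq W(p\tk q_Z\lor z_\rho)\subseteq W(q_Y\tk q_X).
\]
So $\sem p\cdot\eta(w_1w_2)\subseteq\sem{q_X}$, as required. The first two conjuncts of $\Theta$ make $W(p\tk q_{S_1})$ and $W(p\tk q_{S_2})$ disjoint. Therefore $\eta^{-1}(W(p\tk q_{S_1}))$ contains $L(S_1)$ and is disjoint from $L(S_2)$. If $\M$ is finite, this language is regular, since it is recognized by an automaton whose states are the subsets of $S\cup\{\dagger\}$.

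Conversely, let $\mu$ be a morphism from $\Sigma^*$ to a monoid such that $\mu(L(S_1))$ and $\mu(L(S_2))$ are disjoint. If the two languages are disjoint, we can take the identity. If they are regularly separable, we can take the syntactic morphism of a separator, whose monoid is finite. Use the elements of the monoid as states. Each $a\in\Sigma$ acts by right multiplication with $\mu(a)$, and every other action is the identity. Let
\[
V(p)=\{1\},\qquad V(q_X)=\mu(L(X)),\qquad V(z_\rho)=\{s\mid V(q_Y)\,s\subseteq V(q_X)\},
\]
for $\rho=(X\to YZ)$. Since $L(Y)L(Z)\subseteq L(X)$, we have $V(q_Z)\subseteq V(z_\rho)$. Thus $W(p\tk q_Z\lor z_\rho)=W(q_Y\tk q_X)$. Moreover, $a\in W(p\tk q_a)$. By (b), the model satisfies $\Theta$.

So $\Theta$ is satisfiable iff the two languages are disjoint, and it has a finite model iff they are regularly separable.\qed
\end{proof}

All the parts of the classification are now in place. Recall that a logic has the \emph{finite model property} if each of its satisfiable formulas is satisfiable in a finite model.

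\begin{theorem}\label{thm:main}
Let $F$ be a fixed finite set of Boolean functions, and let $\Act$ be denumerable. The satisfiability problem for $\LF$ is:
\begin{enumerate}
\item[(1)] \NP-complete, if $F$ is tame, and has no invariants or has width $0$;
\item[(2)] \PSPACE-complete, if $F$ is tame, has invariants and has width $1$;
\item[(3)] \EXPSPACE-complete, if $F$ is tame, has invariants and has width at least $2$;
\item[(4)] $\Pi^0_1$-complete, if $F$ is not tame.
\end{enumerate}
In cases (1)--(3), $\LF$ has the finite model property. In case (4) it does not, and satisfiability over finite models is undecidable too.
\end{theorem}

\begin{proof}
For tame $F$, Prop.~\ref{prop:spec} reduces the problem to specifications. The upper bounds then follow from Prop.~\ref{prop:np}, Prop.~\ref{prop:pspace} and Cor.~\ref{cor:expspace}, and the last of these gives the finite model property. \NP-hardness is inherited from propositional logic. By Prop.~\ref{prop:minors}(1), $x$ and $\lnot x$ are minors of members of $F$ in case (2), and so are $x\land y$ and $\lnot x$ in case (3). Hence Props.~\ref{prop:pspacehard} and~\ref{prop:expspacehard} give the lower bounds.

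Props.~\ref{prop:pi} and~\ref{prop:undecidable} give (4) and the undecidability over finite models. The finite model property fails for the formula $\Theta$ built from $\{a^ib^i\mid i\ge1\}$ and its complement in $\{a,b\}^+$. Both languages are context-free, and they are disjoint but not regularly separable.\qed
\end{proof}

\begin{example}
The function $x\lor\lnot y$ has prime implicants $x$ and $\lnot y$, so its logic is \PSPACE-complete. For $(x\land y)\lor\lnot z$ the logic is \EXPSPACE-complete. The modality `some plan solves at least two of these three tasks' has only positive prime implicants, and gives an \NP-complete logic. With `exactly two' in place of `at least two', $x\land y\land\lnot z$ becomes a prime implicant, and the logic is undecidable.
\end{example}

\section{Final Remarks}\label{sec:final}

Thm.~\ref{thm:main} shows how far the observation of~\cite{ACCFS23}, that plans hardly matter for satisfiability, extends among Boolean combinations of tasks. In the tame cases each asserted ability can still be represented by a single fresh action. What varies is the amount of information that a sequence of these actions can carry. In the remaining cases the concatenation of plans becomes visible to the logic, and satisfiability is undecidable. Model checking behaves differently. On a finite model with finitely many distinct relations, storing one set of states for each task decides any $\Kh_f$ in polynomial space. So satisfiability is strictly harder than model checking in cases (3) and (4).

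Two questions are left open here. Our upper bounds use an unbounded supply of actions, and we have not determined the classification for a fixed finite set of actions. Also, Prop.~\ref{prop:pi} shows that the valid formulas of each $\LF$ are recursively enumerable, but it gives no axiom system in the modal language. The canonical model of Sec.~\ref{sec:upper} is a natural starting point for finding one in the tame cases.

\end{document}
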